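# Reusable Verification of Oracle-Aided Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

Goldwasser and Kalai recently constructed incrementally verifiable computation (IVC) for robust oracle-aided computations. Their verifier uses a secret key to recheck a few of the prover's oracle answers. The checked positions are fixed at setup, so a prover who watches one verification can cheat in the next. We ask what such a verifier must hide. We show that it needs a secret key, but that all of its checks and decisions can be public.

- **Reusable verification.** Under sub-exponential LWE relative to the oracle, we construct IVC for $\varepsilon$-robust time-$T$, space-$S$ computations that stays sound over $2^\lambda$ verifications. The prover may see all of the verifier's decisions, coins, and oracle queries. The verifier is stateless and makes $O(\lambda/\varepsilon)$ queries. Keys and proofs have length $\mathrm{poly}(\lambda,S,\log T,1/\varepsilon)$, even when the oracle's answers depend on the entire input.

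- **Necessity of the key.** For public parameters shorter than the input, we rule out succinct public verification even with a randomized verifier. Moreover, every succinct privately verifiable scheme in this regime implies oblivious transfer. Both results hold for a single deterministic computation and use only one-time soundness.

## 1 Introduction

In IVC, a prover keeps a short proof up to date while a computation runs. Goldwasser and Kalai [GK26] extended this notion to computations that consult an oracle, such as a database or a human judge. Few verifier queries cannot suffice for all such computations [BCG25]. They do suffice for *robust* computations [CKX26], where a false conclusion requires an $\varepsilon$-fraction of incorrect oracle answers. The verifier of [GK26] extracts a secret sample of the prover's oracle calls from the proof and repeats them.

An incremental proof is meant to be checked many times, and these checks take place in the outside world. An AI system under oversight will learn whether it passed. It may also learn which questions were put to the judge. This leads to our question:

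> *Can an oracle-aided computation be verified succinctly, again and again, while the prover watches the verifier work?*

The soundness definition of [GK26] covers a single proof, and their schemes do not have this stronger property. Consider the machine that outputs the majority of $\mathcal O(x,1),\ldots,\mathcal O(x,Q)$. Their setup fixes a set $J$ of $O(\lambda/\varepsilon)$ positions to check. The verifier's queries on one honest proof reveal $J$. The prover can then take an input whose answers are all $0$, report $1$ outside $J$, and prove that the majority is $1$. It is never rejected. Decisions alone also reveal $J$, if the prover submits $Q$ proofs with one incorrect answer each.

Public verification would solve the problem. However, [GK26] rule out deterministic public verifiers whose parameters are shorter than the input. It is therefore natural to suspect that the checks themselves must stay secret. We show that they need not.

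### 1.1 Our Results in More Detail

We write $\lambda$ for the security parameter, $n$ for the input length, and $T,S,Q$ for the time, space, and query bounds. The oracle receives the input $x$ with every query, and this copy of $x$ does not count toward $S$. This convention includes the model of [GK26], where the oracle ignores the extra argument. It also lets a small-space machine have queries longer than the public parameters, so our construction and our lower bounds apply to the same computations.

**Reusable IVC.** We call a scheme *reusably sound* if it stays sound when the prover submits proofs adaptively and sees the decision, coins, and oracle queries of every verification.

**Theorem 1 (Reusable IVC, informal).** *Assume that LWE is sub-exponentially hard relative to the oracle. Every time-$T$, space-$S$ oracle-aided machine, deterministic or not, has an IVC scheme that is reusably sound for $\varepsilon$-robust claims. Its parameters, key, and proofs have length $\mathrm{poly}(\lambda,S,\log T,1/\varepsilon)$. Its verifier is stateless and makes $O(\lambda/\varepsilon)$ oracle queries.*

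The assumption and these bounds are the same as those of the one-time scheme in [GK26].

**Randomized public verification.** The lower bound of [GK26] uses the majority machine, which a randomized verifier can check with no proof at all. We show that randomness does not remove the need for a key in general.

**Theorem 2 (Public verification, informal).** *There is a deterministic machine with $Q$ queries and space $O(\lambda+\log Q)$ with the following property. Every publicly verifiable, adaptively sound argument for its robust claims, with $|\mathsf{crs}|<n$, proof length $L$, and $\ell$ verifier queries, satisfies $(L+\lambda)\ell\ge\lambda Q/12$.*

This is tight up to a factor of $O(\lambda)$.

**Public-key cryptography is necessary.** Interactive arguments for robust computations need only collision-resistant hashing [CKX26]. Removing the interaction changes the kind of cryptography required.

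**Theorem 3 (Oblivious transfer, informal).** *For the same machine, every privately verifiable, adaptively sound non-interactive argument with $|\mathsf{crs}|<n$ and $5\lambda\ell^5L\le Q$ implies oblivious transfer.*

The theorem assumes no privacy or extraction property. Its proof relativizes. By [IR89], such arguments therefore have no relativizing construction from collision-resistant hashing.

The scheme of Theorem 1 satisfies the hypotheses of Theorem 3 when $n$ and $Q$ are sufficiently large polynomials in $\lambda$. Theorems 2 and 3 make no claim about parameters longer than the input.

### 1.2 Related Work

**Oracle-aided verification.** The closest work is [GK26]. We use their model, their IVC for oracle-free bounded-space machines, and their idea of measuring the fewest incorrect answers needed to reach a configuration. Our lower bounds use their technique of encoding the parameters in the input and modifying a pairwise-independent set of oracle rows. Chiesa, Guan, and Yıldız [CGY26] use the fact that a verifier's queries must expose a witness to rule out zero knowledge.

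**Arguments of proximity.** Chen, Jin, and Wichs [CJW25] prove that proof length times query complexity is linear for adaptively sound non-interactive arguments of proximity for $\mathsf P$. Theorem 2 is an analogue for a small-space machine whose oracle is fixed before setup.

**Reusable soundness and encrypted programs.** Security against a prover who sees decisions is a familiar goal for designated verifiers; see [LQRWW19]. Our use of two ciphertexts follows Naor and Yung [NY90], whose method was combined with homomorphic encryption and succinct arguments in [BSW12, CRRV17]. Hidden programs that the analysis can replace appear in [BBKLP23, JKLV24], and punctured programs in [SW14].

**Sampling and retrieval.** Halving a sample at each node of a growing tree is the on-the-fly sampling of Döttling, Lai, and Malavolta [DLM19], who analyze it with a random oracle. Our oblivious transfer builds on the reduction from private information retrieval in [DMO00] and the amplification steps of [DKS99]. The intermediate object is a weak form of random-index retrieval [GHMNY21].

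### 1.3 Paper Organization

Section 2 outlines the proofs. Sections 3 and 4 give the tools and definitions. Sections 5, 6, and 7 prove Theorems 1, 2, and 3, respectively.

## 2 Technical Overview

### 2.1 Reusable Verification

We place the oracle calls at the leaves of a binary tree. Each node holds $r$ sampled calls. A parent takes each of its samples from one of its two children, as directed by a pseudorandom function of the children's contents. The prover runs this sampler under homomorphic encryption and certifies the encrypted computation with an ordinary IVC.

A prover who sees decrypted samples can rebuild a subtree until its sample looks favorable. This is harmless unless it finds an *unfair* merge, in which the fraction of incorrect answers drops noticeably. A fixed merge is unfair with exponentially small probability $\mu$. With a random oracle, we would finish by a union bound over the prover's queries.

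Here there is no list of queries. A short proof does not reveal which merges produced it, and there are far more than $1/\mu$ possible merges. We therefore show that the encrypted sampler can be replaced by other programs while verification queries are still answered.

One replacement reports the merge input at a fixed node. Over $k$ proofs, the probabilities of the possible inputs $X$ sum to at most $k$. Another replacement lacks the pseudorandom value at $X$ and reports when that value is needed. It shows that $X$ is unfair with probability about $\mu$ when it first appears. The total is about $k\mu$. The number of possible inputs multiplies only the cryptographic errors, which we can make small enough.

### 2.2 Necessity of the Key

Our hard computation follows a linked list of random pointers. Soundness implies that the prover cannot name half of the positions so as to cover all those that the verifier visits. Otherwise, an oracle could run the same prediction and delete the remaining links. With public verification, the prover obtains such a cover by running the verifier repeatedly.

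With private verification, the verifier must thus learn a pointer at a position that the prover cannot predict. Since the proof is short, the verifier learns little about a random other pointer. Presenting these two positions in random order gives a weak oblivious transfer.

One difficulty remains: the receiver has no oracle with which to run the verifier. The sender therefore reveals the whole list except for a sparse random set of pointers, and the transfer takes place inside that set.

## 3 Preliminaries

**Notation.** Logarithms are to base $2$. All statements are for sufficiently large $\lambda$. A primitive is *$\kappa$-secure* if circuits of size $2^\kappa$ with $\mathcal O$-gates have advantage at most $2^{-\kappa}$ against it.

Sub-exponential hardness of LWE means that, for some $c>0$, LWE in dimension $d$ is $d^c$-secure. Under this assumption, the following primitives have $\kappa$-secure instantiations whose cost is polynomial in $\kappa$.

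- **Collision-resistant hashing.** Keys and hash values have length $\mathrm{poly}(\kappa)$.

- **Puncturable pseudorandom functions** [GGM86, SW14]. For each input $X$, a punctured key $K\{X\}$ evaluates $F_K$ everywhere except at $X$. For fixed $X$, the value $F_K(X)$ is indistinguishable from uniform given $K\{X\}$.

- **Leveled homomorphic encryption** [GSW13, BV14]. The scheme is semantically secure. For a depth bound $D$, keys and bit ciphertexts have length $\mathrm{poly}(\kappa,D)$. Evaluation is deterministic and proceeds gate by gate. With truncated noise, decryption is always correct up to depth $D$.

We also use IVC for machines that make no oracle calls.

**Theorem 4** ([GK26, Section 8.3], building on [AO26]). *Assume sub-exponential hardness of LWE. Let $N$ be an oracle-free non-deterministic machine with input length $n'$, time $T'\ge n'$, and space $S'$. Then $N$ has a publicly verifiable IVC with adaptive completeness and the following properties.*

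- *Parameters and proofs have length $\mathrm{poly}(\kappa,S',\log T')$.*
- *Updates and verification take time $\mathrm{poly}(n',\kappa,S',\log T')$.*
- *Given the parameters, a circuit of size $2^\kappa$ has probability at most $2^{-\kappa}$ of producing an input, a time, a configuration unreachable at that time, and an accepting proof.*

This is their signed-oracle scheme for a machine with no calls. They state soundness against polynomial-size adversaries. Their scheme depends on $\lambda$ only through primitives that must resist size $\mathrm{poly}(2^{S'},T',\lambda)$. Applying their analysis with $\lambda=2^\kappa$ gives the form above.

**Lemma 5** (XOR lemma; see [GNW11]). *Let $(V,c)$ be efficiently samplable, where $c$ is a bit. Suppose that every polynomial-size circuit errs with probability at least $\theta\ge1/\mathrm{poly}(\lambda)$ in predicting $c$ from $V$. For polynomially many independent copies, no polynomial-size circuit predicts $c_1\oplus\cdots\oplus c_t$ from $V_1,\ldots,V_t$ with probability above $\frac12+(1-\theta)^t+\mathrm{negl}(\lambda)$.*

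## 4 Oracle-Aided Machines and Reusable Soundness

Let $M$ be a possibly non-deterministic machine with space $S$ and time $T\ge\max\{n,S,\lambda\}$. On input $x$, the correct answer to a query $u$ is $\mathcal O(x,u)$. Queries and answers have length at most $S$. The oracle may depend on $\lambda$, but it is fixed before setup.

A configuration $C$ includes a step counter $t(C)$ and an oracle-call counter $q(C)$. It excludes the input and has length $O(S+\log T)$.

A *purported path* on $x$ is a sequence of configurations that obeys the transition rules, with arbitrary answers at oracle steps. A *purported execution* is a purported path that starts at the initial configuration.

**Definition 6 (Robustly false claims).** A claim $(x,C)$ is *true* if some purported execution on $x$ ends in $C$ and has no incorrect answer. It is *$\varepsilon$-robustly false* if it is not true and every purported execution on $x$ ending in $C$ has at least $\varepsilon q(C)$ incorrect answers.

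An IVC scheme consists of three algorithms.

- $\mathsf{Gen}(1^\lambda,n,T,\varepsilon)$ makes no oracle calls and outputs parameters $\mathsf{crs}$ and a key $\mathsf{td}$.
- $\mathsf{Update}^{\mathcal O}$ takes $\mathsf{crs}$, $x$, the current configuration and proof, and the next non-deterministic choice. It outputs the next configuration and proof.
- $\mathsf V^{\mathcal O}(\mathsf{crs},\mathsf{td},x,C,\pi)$ accepts or rejects.

*Adaptive completeness* requires that honest proofs be accepted with probability $1-\mathrm{negl}(\lambda)$, even if the execution is chosen efficiently after seeing $\mathsf{crs}$.

**Definition 7 (Reusable soundness).** An adversary $\mathcal A^{\mathcal O}$ receives $\mathsf{crs}$ and adaptively makes *submissions* $(x,C,\pi)$. Each is verified with the same key and fresh coins. The adversary then receives the decision, the coins, and the list of oracle queries. It wins if an $\varepsilon$-robustly false claim is ever accepted. The scheme is *reusably sound* if every adversary of size $2^\lambda$ wins with probability $2^{-\Omega(\lambda)}$.

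## 5 Reusable IVC for Robust Computations

**Theorem 8.** *Assume that LWE is sub-exponentially hard given access to $\mathcal O$. For every $M$ as above and every $\varepsilon\in(0,1]$, there is an adaptively complete, reusably sound IVC scheme with the following properties.*

- *The parameters, key, and proofs have length $\mathrm{poly}(\lambda,S,\log T,1/\varepsilon)$.*
- *Updates and verification take time $\mathrm{poly}(n,\lambda,S,\log T,1/\varepsilon)$.*
- *The verifier makes at most $\lceil2\lambda/\varepsilon\rceil$ oracle calls.*

### 5.1 The Construction

Set
$$H=\lceil\log T\rceil,\qquad \Lambda=\lambda+S+H+\lceil1/\varepsilon\rceil,\qquad \gamma=\frac{\varepsilon}{2H},\qquad r=\lceil4\Lambda/\gamma^2\rceil .$$
We use a $\Lambda^2$-secure hash family, and write $y=\mathsf{Hash}(\mathsf{hk},x)$.

**The forest.** Consider a binary tree with $2^H$ leaves. It has fewer than $4T$ nodes. The $j$th node at height $h$ *covers* oracle calls $(j-1)2^h+1,\ldots,j2^h$. After $q$ calls, this node is *complete* if $j2^h\le q$. A *root* is a complete node with no complete parent. There are at most $H+1$ roots, and they partition the $q$ calls.

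**Labels.** A *label* consists of a hash value, a start configuration, an end configuration, and $r$ *slots* holding query-answer pairs. Let $m=\mathrm{poly}(\Lambda)$ be its length. All remaining primitives are $\kappa$-secure, where
$$\kappa=2m+\Lambda^2 .$$

For a pair of labels $X=(Y_0,Y_1)$ and $z\in\{0,1\}^r$, define the label $\mathsf{Merge}(X,z)$ as follows. It has the hash value and start configuration of $Y_0$, and the end configuration of $Y_1$. Its $i$th slot is the $i$th slot of $Y_{z_i}$.

Let $F_K:\{0,1\}^{2m}\to\{0,1\}^r$ be a puncturable pseudorandom function. Fix a purported execution $\tau$ on $x$. Let $A_0$ be its initial configuration, $(u_j,a_j)$ its $j$th call, and $A_j$ the configuration just after that call. Each complete node $v$ receives a label $Y_v$.

- The $j$th leaf has hash value $y$, configurations $A_{j-1}$ and $A_j$, and $(u_j,a_j)$ in every slot.
- An internal node $v$ with children $v_0,v_1$ has
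$$X_v=(Y_{v_0},Y_{v_1}),\qquad Y_v=\mathsf{Merge}(X_v,F_K(X_v)).$$

**Programs.** A *value* consists of an $m$-bit label and a $3m$-bit register. A *program* is a circuit $P$ that computes the value of a node. Its input is the node's name together with either the children's values or, at a leaf, the leaf label. We write $P(x,\tau)$ for the list of values at the roots.

The real program $P_K$ computes the labels above and keeps all registers zero. We pad it, and the other programs in the analysis, to a common size $\mathrm{poly}(\kappa)$. Given an encryption of $P$, anyone can compute an encryption of $P(x,\tau)$ by evaluating a universal circuit at each complete node. The total depth is $\mathrm{poly}(\kappa)$, and we set the depth bound accordingly.

**The inner machine.** The oracle-free machine $N$ has input $(x,y,\mathsf{pk}_0,\mathsf{pk}_1,\widehat P_0,\widehat P_1)$, where $\widehat P_b$ is a program encrypted under $\mathsf{pk}_b$. It maintains a state $(C,A,Z_0,Z_1)$. Here $C$ is the current configuration of $M$, $A=A_{q(C)}$, and $Z_b$ is the list of encrypted root values obtained from $\widehat P_b$.

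In each *round*, $N$ simulates one step of $M$. It guesses the non-deterministic choice and any oracle answer. After an oracle step, it updates $A$, adds the new leaf to both lists, and performs the at most $H$ merges that become possible.

We pad each round to exactly $T_0=\mathrm{poly}(n,\Lambda)$ steps, ending in a canonical configuration $\langle C,A,Z_0,Z_1\rangle$. The space of $N$ is $\mathrm{poly}(\Lambda)$.

**The scheme.**

- $\mathsf{Gen}$ samples $\mathsf{hk}$, $K$, two independent key pairs $(\mathsf{pk}_b,\mathsf{sk}_b)$, and parameters $\mathsf{crs}_N$ from Theorem 4. It computes $\widehat P_b\leftarrow\mathsf{Enc}(\mathsf{pk}_b,P_K)$ and outputs
$$\mathsf{crs}=(\mathsf{hk},\mathsf{pk}_0,\mathsf{pk}_1,\widehat P_0,\widehat P_1,\mathsf{crs}_N),\qquad \mathsf{td}=\mathsf{sk}_0 .$$

- $\mathsf{Update}$ maintains $\pi=(A,Z_0,Z_1,\Pi)$, where $\Pi$ is an IVC proof for $N$. It runs one round of $N$ with the true oracle answer and updates $\Pi$ at each step.

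- $\mathsf V$ handles $t(C)=0$ by checking that $C$ is the initial configuration. We ignore this case below. Otherwise, it proceeds as follows.
  1. Check that $C$ is well formed and that $\Pi$ certifies $\langle C,A,Z_0,Z_1\rangle$ at time $t(C)T_0$. The input of $N$ is computed from $x$ and $\mathsf{crs}$. If the checks succeed, we say that the submission *passes*. Otherwise, reject.
  2. If $q(C)=0$, accept. Otherwise, decrypt $Z_0$ to obtain the root labels.
  3. Repeat $\lceil2\lambda/\varepsilon\rceil$ times: choose a uniform $j\in[q(C)]$ and a uniform slot $(u,a)$ of the root covering $j$, and check that $a=\mathcal O(x,u)$. Accept if all checks succeed.

### 5.2 Analysis

**Completeness and efficiency.** An honest submission passes by completeness of the inner IVC. Its slots contain only correct answers, so it is accepted. The efficiency bounds follow from Theorem 4 and the bounds on $N$.

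**Reusable soundness.** Let $\mathcal A$ have size at most $2^\lambda$ and make at most $k\le2^\lambda$ submissions. We additionally give it the decrypted root labels of every passing submission. Its whole view can be generated from these labels.

We modify $\mathcal A$ to halt before submitting an input that has the same hash as a different, earlier input. This changes its winning probability by at most $2^{-\Lambda^2}$.

Put $\delta=2^{-\kappa}$. Every reduction below has size $2^{O(\Lambda)}<2^{\Lambda^2}$.

We consider experiments in which $\widehat P_0,\widehat P_1$ encrypt arbitrary programs $P_0,P_1$. A submission is *genuine* if there is a purported execution $\tau$ on $x$, ending in $C$, such that $Z_b$ decrypts to $P_b(x,\tau)$ for both $b$.

**Claim 9.** *In each such experiment, and for each $i$, the $i$th submission passes without being genuine with probability at most $\delta$.*

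*Proof.* If the claimed configuration of $N$ is reachable, the submission is genuine by correctness of decryption. A reduction to Theorem 4 generates everything except $\mathsf{crs}_N$, runs the experiment, and outputs the $i$th submission. ∎

#### Replacing the encrypted program

Fix $\mathsf{hk}$. A *decoder* is a circuit $\alpha$ of size $2^{O(\Lambda)}$ that takes a claim and a list of root values. Two pairs $(P,\alpha)$ and $(P',\alpha')$ are *equivalent* if
$$\alpha(x,C,P(x,\tau))=\alpha'(x,C,P'(x,\tau))$$
for every $x$ and every purported execution $\tau$ on $x$, where $C$ is the last configuration of $\tau$.

In the experiment $\mathsf{Exp}(P,\alpha)$, both ciphertexts encrypt $P$. A distinguisher receives $\mathsf{crs}$ and makes submissions. It gets $\alpha(x,C,\mathsf{Dec}(\mathsf{sk}_0,Z_0))$ for a passing submission, and $\bot$ otherwise.

**Claim 10.** *If the two pairs are equivalent, every distinguisher of size $2^{O(\Lambda)}$ has advantage at most $4\delta$ between $\mathsf{Exp}(P,\alpha)$ and $\mathsf{Exp}(P',\alpha')$. The distinguisher may depend on both programs.*

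*Proof.* Let $G(P_0,P_1,b)$ be the experiment that encrypts $P_0,P_1$ and answers by decrypting $Z_b$ and applying the decoder of $P_b$. Consider the sequence
$$G(P,P,0),\quad G(P,P',0),\quad G(P,P',1),\quad G(P',P',1),\quad G(P',P',0).$$
The first and third transitions change a plaintext whose secret key is unused. Each costs at most $\delta$.

In the second and fourth transitions, the experiments agree until a passing submission has two different decodings. By equivalence, that submission is not genuine. A reduction holding both decryption keys recognizes the first such submission and outputs it. By Theorem 4, each of these transitions also costs at most $\delta$. ∎

We apply this claim to each fixed $(\mathsf{hk},K)$ and then average. In particular, the distinguisher may know $K$.

For a node $v$, the *probe program* $P_{K,v}$ computes the same labels as $P_K$. At $v$, it writes $(Y_v,X_v)$ into the register, with $X_v=0^{2m}$ at a leaf. Ancestors of $v$ copy this register. When $v$ is complete, the root above $v$ therefore *reports* $(Y_v,X_v)$.

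Let $\mathsf{Exp}_v$ be the soundness experiment with $P_{K,v}$ in place of $P_K$. The adversary receives the root labels but not the reports.

#### Unfair merges are rare

Let $\mathrm{bad}_x(Y)$ be the fraction of slots $(u,a)$ of $Y$ with $a\ne\mathcal O(x,u)$. For $X=(Y_0,Y_1)$, call $(X,z)$ *unfair for $x$* if
$$\mathrm{bad}_x(\mathsf{Merge}(X,z))<\frac{\mathrm{bad}_x(Y_0)+\mathrm{bad}_x(Y_1)}2-\gamma .$$
For fixed $x,X$ and uniform $z$, Hoeffding's inequality bounds the probability of this event by
$$\mu=e^{-2\gamma^2r}\le e^{-8\Lambda}.$$

**Claim 11.** *Let $v$ be an internal node. In $\mathsf{Exp}_v$, consider the event that some passing submission, with input $x$, reports a pair $X$ such that $(X,F_K(X))$ is unfair for $x$. This event has probability at most*
$$U=k\mu+9\cdot2^{-\Lambda^2}+k\delta .$$

*Proof.* Let $v$ be the $j$th node at height $h$. Say that $X$ *belongs to $v$* if its first and last configurations have call counters $(j-1)2^h$ and $j2^h$. In any purported execution, $X_v$ belongs to $v$, and the pair at any other node does not.

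Fix $X$ belonging to $v$. Let $\mathsf{Hit}_X$ be the event that some passing submission reports $X$. Let $\mathsf{Bad}_X$ be the event that, in addition, $(X,F_K(X))$ is unfair for the input of the first such submission. We show that
$$\Pr[\mathsf{Bad}_X]\le\mu\Pr[\mathsf{Hit}_X]+9\delta. \tag{1}$$

Let $\alpha$ be the decoder for $P_{K,v}$ that outputs $\mathsf{stop}$ if $v$ is complete and $X$ is reported. Otherwise it outputs the root labels.

Define a program $P'$ that contains $X$ and $K\{X\}$, but not $K$. It *flags* an internal node, using the register, if a child is flagged or the children's labels form the pair $X$. A flagged node gets the zero label. All other labels are computed as usual, using $K\{X\}$. Let $\alpha'$ output $\mathsf{stop}$ if a root is flagged, and the root labels otherwise.

These pairs are equivalent. Indeed, if $v$ is complete and $X_v=X$, then $P'$ computes all labels below $v$ correctly and flags $v$ and its ancestors. Otherwise, no node has the pair $X$, and $P'$ computes every label correctly.

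Run $\mathcal A$ until the first $\mathsf{stop}$. Let $\xi$ be the input of that submission, or $\bot$ if there is none. Under $(P_{K,v},\alpha)$, this is a truncation of $\mathsf{Exp}_v$. Thus $\mathsf{Hit}_X$ is the event $\xi\ne\bot$, and $\mathsf{Bad}_X$ is the event that $(X,F_K(X))$ is unfair for $\xi\neq\bot$.

Define $\xi'$ in the same way under $(P',\alpha')$. It can be sampled from $K\{X\}$ alone. For an independent uniform $z$,
$$\begin{aligned}
\Pr[\mathsf{Bad}_X]
&\le\Pr[\xi'\ne\bot\ \wedge\ (X,F_K(X))\text{ is unfair for }\xi']+4\delta\\
&\le\Pr[\xi'\ne\bot\ \wedge\ (X,z)\text{ is unfair for }\xi']+5\delta\\
&\le\mu\Pr[\xi'\ne\bot]+5\delta\\
&\le\mu\Pr[\mathsf{Hit}_X]+9\delta .
\end{aligned}$$
The first and last steps use Claim 10. The second uses pseudorandomness at the punctured point. This proves (1).

Each submission reports at most one pair, so $\sum_X\Pr[\mathsf{Hit}_X]\le k$. Summing (1) over at most $2^{2m}$ pairs gives
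$$\sum_X\Pr[\mathsf{Bad}_X]\le k\mu+9\cdot2^{-\Lambda^2}.$$

By Claim 9, all passing submissions are genuine except with probability $k\delta$. In that case, every reported pair belongs to $v$ and contains the hash of the submitted input. Submissions reporting the same pair then have the same input, because $\mathcal A$ never submits a collision. Hence the event in the claim implies $\mathsf{Bad}_X$ for some $X$. ∎

#### The samples retain incorrect answers

Let $\mathrm{dist}_x(Y)$ be the fewest incorrect answers on a purported path from the start configuration of $Y$ to its end configuration. It is $\infty$ if there is no such path. Call a label $Y$ at height $h$ *deficient* if
$$\mathrm{bad}_x(Y)<2^{-h}\,\mathrm{dist}_x(Y)-h\gamma .$$
A circuit of size $2^{O(\Lambda)}$ with $\mathcal O$-gates can test this by computing shortest paths in the configuration graph.

**Claim 12.** *Fix $i\in[k]$. Let $p_v$ be the probability in $\mathsf{Exp}_v$ that the $i$th submission passes, has $v$ complete, and reports a deficient label $Y_v$. Then $p_v\le4T(U+9\delta)$.*

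*Proof.* In a genuine submission, a leaf spans a path with exactly one oracle call, and this call fills all its slots. Hence $\mathrm{dist}_x\le\mathrm{bad}_x$ at a leaf, and $p_v\le\delta$ by Claim 9.

Now let $v$ have height $h\ge1$ and children $v_0,v_1$. Consider a genuine submission with $v$ complete. Suppose that neither child is deficient and that the merge at $v$ is not unfair. Concatenating paths gives
$$\mathrm{bad}_x(Y_v)\ \ge\ \frac{\mathrm{dist}_x(Y_{v_0})+\mathrm{dist}_x(Y_{v_1})}{2^h}-(h-1)\gamma-\gamma\ \ge\ \frac{\mathrm{dist}_x(Y_v)}{2^h}-h\gamma ,$$
so $Y_v$ is not deficient.

Both $P_{K,v}$ and $P_{K,v_b}$ can be decoded to give the root labels and, when $v$ is complete, the label of $v_b$. By Claim 10, the probability in $\mathsf{Exp}_v$ that the $i$th submission passes and reports a deficient child $v_b$ is at most $p_{v_b}+4\delta$. Together with Claims 9 and 11, this gives
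$$p_v\le p_{v_0}+p_{v_1}+U+9\delta .$$
The subtree of $v$ has fewer than $4T$ nodes, so the claim follows by induction. ∎

We return to the real experiment. The programs $P_K$ and $P_{K,v}$ give the same root labels. Apply Claims 10 and 12, with a union bound over submissions and nodes, and then Claim 9. Except with probability
$$4kT\bigl(4T(U+9\delta)+4\delta\bigr)+k\delta=2^{-\Omega(\Lambda)},$$
every passing submission is genuine and has no deficient root. Here we used $kT\le2^\Lambda$.

Consider such a submission whose claim $(x,C)$ is $\varepsilon$-robustly false. Let $\tau$ witness that it is genuine, and put $q=q(C)$. We have $q\ge1$, since otherwise $\tau$ shows that the claim is true.

Concatenate optimal paths for the root labels, followed by the part of $\tau$ after its last oracle call. The result is a purported execution ending in $C$. Therefore $\sum_v\mathrm{dist}_x(Y_v)\ge\varepsilon q$, where the sum is over roots. Writing $h(v)$ for the height of $v$, one check in Step 3 fails with probability
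$$\frac1q\sum_v2^{h(v)}\,\mathrm{bad}_x(Y_v)\ \ge\ \varepsilon-H\gamma\ =\ \frac\varepsilon2 .$$
The coins are fresh, so the submission is accepted with probability at most $e^{-\lambda}$. The adversary wins with probability at most $2^{-\Omega(\Lambda)}+2^\lambda e^{-\lambda}=2^{-\Omega(\lambda)}$. This proves Theorem 8. ∎

**Many auditors.** The proof allows the root labels to be published, and Steps 1 and 2 make no oracle calls. One trusted, stateless key holder can therefore serve many auditors, who perform Step 3 themselves. Neither the oracle nor its provider needs to cooperate.

## 6 Impossibility of Randomized Public Verification

Let $n$ and $Q$ be polynomials in $\lambda$. The deterministic machine $\mathsf{List}$ starts with the pointer $w=0^\lambda$. For $i=1,\ldots,Q$, it queries $(i,w)$. The answer is either $\bot$ or a $\lambda$-bit pointer, which replaces $w$. The machine accepts if none of its $Q$ answers is $\bot$.

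An input is *robustly rejected* if every accepting purported execution on it has at least $Q/2$ incorrect answers.

An *$(L,\ell)$-argument* for $\mathsf{List}$ consists of probabilistic polynomial-time algorithms $(\mathsf{Gen},\mathsf P,\mathsf V)$. Setup is oracle-free and outputs $(\mathsf{crs},\mathsf{td})$ with $|\mathsf{crs}|<n$. Proofs have length $L\ge1$, and the verifier makes at most $\ell\ge1$ queries. For every oracle computable by polynomial-size circuits, we require the following.

- **Adaptive completeness.** For an accepted input chosen efficiently from $\mathsf{crs}$, the honest proof is accepted with probability $1-\mathrm{negl}(\lambda)$.
- **Adaptive soundness.** A polynomial-size adversary given $\mathsf{crs}$ outputs a robustly rejected input and an accepting proof with negligible probability.

An IVC scheme for $\varepsilon=1/2$ with these size bounds gives such an argument, by sending its final configuration and proof.

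**Theorem 13.** *Every $(L,\ell)$-argument for $\mathsf{List}$ with empty $\mathsf{td}$ satisfies $(L+\lambda)\ell\ge\lambda Q/12$.*

We start with a claim that also holds for private verification.

**Honest runs.** Given pointers $u_1=0^\lambda,u_2,\ldots,u_{Q+1}$, define, for every $x'$,
$$\mathcal O_u(x',(i,w))=\begin{cases}u_{i+1}&\text{if } w=u_i,\\ \bot&\text{otherwise.}\end{cases}$$
We call $x'$ the *row* of the query. A query with $w=u_i$, in any row, is a *hit at $i$*.

Let $\omega$ be a polynomially long random string that specifies $u$, the prover's coins, and possibly other data. It is independent of setup and of the verifier's coins. An *honest run* samples $(\mathsf{crs},\mathsf{td})$ and executes $\mathsf P$ and $\mathsf V$ with oracle $\mathcal O_u$ on
$$x_{\mathsf{crs}}=\mathsf{crs}\,\|\,1\,\|\,0^{n-|\mathsf{crs}|-1}.$$
Let $I\subseteq[Q]$ be the set of positions that the verifier hits.

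**Claim 14.** *Let $W(\mathsf{crs},\omega)\subseteq[Q]$ be computable by polynomial-size circuits, with $|W|\le Q/2$. Then $\Pr[I\subseteq W]=\mathrm{negl}(\lambda)$.*

*Proof.* Choose a pairwise-independent $g:\{0,1\}^n\to[R]$, where $R$ is a power of two with $2\ell\le R<4\ell$. A row $x'$ is *marked* if $g(x')=1$.

Define an oracle $\mathcal O^*$ from $(\omega,g)$. In a marked row of the form $x_{\mathsf{crs}'}$, it answers $\bot$ at all positions outside $W(\mathsf{crs}',\omega)$. Elsewhere it agrees with $\mathcal O_u$. It has polynomial-size circuits and does not depend on the actual setup.

The adversary outputs $x_{\mathsf{crs}}$ and the honest proof under $\mathcal O_u$. Fix an accepting honest run with $I\subseteq W$. With probability at least
$$\frac1R\Bigl(1-\frac\ell R\Bigr)\ge\frac1{8\ell}$$
over $g$, the row $x_{\mathsf{crs}}$ is marked and no other row queried by the verifier is marked.

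In that case, the verifier receives the same answers from $\mathcal O^*$ as from $\mathcal O_u$, and accepts. The input is robustly rejected, because at least $Q/2$ positions in its row answer $\bot$ on every pointer.

By completeness, the attack succeeds with probability at least $(\Pr[I\subseteq W]-\mathrm{negl}(\lambda))/(8\ell)$. Fix $(\omega,g)$ by averaging and apply soundness. ∎

*Proof of Theorem 13.* Choose $u_2,\ldots,u_{Q+1}$ uniformly, and put $\nu=\lceil2L/\lambda\rceil+1$. Run the verifier $2\nu$ times on the same proof, with independent coins. A hit at $i\ge2$ is a *jump* if no earlier query in any of these runs hit $i$ or $i-1$.

First fix the proof to be a string independent of $u$. Until $i$ or $i-1$ is hit, $u_i$ is uniform among the pointers not yet tried at position $i$. Each query is therefore a jump with conditional probability at most $2^{1-\lambda}$. The probability of at least $\nu$ jumps is at most
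$$(2\nu\ell\cdot2^{1-\lambda})^\nu\le2^{-\lambda\nu/2}.$$
By a union bound over all $2^L$ strings, the honest proof causes fewer than $\nu$ jumps, except with probability $2^{-\lambda/2}$.

Choose a uniform $t\in\{0,\ldots,2\nu-1\}$, and let $I'$ be the set of hits in the first $t$ runs. Define
$$W=[Q]\cap\Bigl([1,\ell]\cup\bigcup_{i\in I'}[i,i+\ell]\Bigr).$$
Include $t$ and the coins of those runs in $\omega$. Since verification is public, $W$ is efficiently computable from $(\mathsf{crs},\omega)$.

Suppose that there are fewer than $\nu$ jumps. Every maximal interval of $I'$ starts at $1$ or at a jump, so there are at most $\nu$ such intervals. Hence
$$|W|\le\ell+(2\nu-1)\ell+\nu\ell=3\nu\ell .$$
With probability at least $1/2$ over $t$, run $t+1$ has no jump. Each new hit in that run is then at $1$ or immediately follows an earlier hit position. All its hits therefore lie in $W$.

Treat run $t+1$ as the honest run, and replace $W$ by the empty set whenever $|W|>Q/2$. If $3\nu\ell\le Q/2$ for infinitely many $\lambda$, we contradict Claim 14. Thus $Q<6\nu\ell\le12(L+\lambda)\ell/\lambda$. ∎

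**Tightness.** Let $b$ divide $Q$. The prover can send every $b$th pointer, and the verifier can replay $\lambda$ random segments. On a robustly rejected input, at least half of the segments fail. This gives $L=\lambda Q/b$ and $\ell=\lambda b$.

## 7 Private Verification Implies Oblivious Transfer

In oblivious transfer, a sender has bits $m_0,m_1$ and a receiver has a bit $c^*$. The receiver learns $m_{c^*}$. Semi-honest security requires that, when both follow the protocol, the sender's view hides $c^*$ and the receiver's view hides $m_{1-c^*}$.

**Theorem 15.** *Suppose that $\mathsf{List}$ has an $(L,\ell)$-argument with $5\lambda\ell^5L\le Q$. Then there is a four-message semi-honest oblivious transfer protocol, with computational privacy for the receiver and statistical privacy for the sender.*

### 7.1 The Construction

We first construct a weak protocol. It gives the sender bits $(a,\Delta)$ and the receiver bits $(c,z)$, with $z=a\oplus c\Delta$. Put $\beta=1/(16\ell^2)$.

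1. The receiver generates $(\mathsf{crs},\mathsf{td})$ and sends $\mathsf{crs}$.

2. For $i=2,\ldots,Q+1$, the sender samples pointers $s_{i,0},s_{i,1}$ and a bit $d_i$, and sets $u_i=s_{i,d_i}$. It computes $\pi\leftarrow\mathsf P^{\mathcal O_u}(\mathsf{crs},x_{\mathsf{crs}})$. It forms $B\subseteq\{2,\ldots,Q\}$ by including each position independently with probability $\beta$. It sends $\pi$, all the $s_{i,b}$, the set $B$, and $(d_i)_{i\notin B}$.

3. The receiver runs $\mathsf V(\mathsf{crs},\mathsf{td},x_{\mathsf{crs}},\pi)$. It handles a query $(i,w)$, in any row, as follows.
   - If $i\in B$ and $w=s_{i,b}$ for some $b$, it stops, having *found* $(i,b)$.
   - If $i\notin B$ and $w=u_i$, it answers $u_{i+1}$ when $i+1\notin B$. Otherwise it stops without finding anything.
   - In all other cases, it answers $\bot$.

4. The receiver samples a uniform $j\in[Q]$. The run *succeeds* if it found some $(i,b)$ and $j\in B\setminus\{i\}$.
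   - On success, it samples a bit $c$ and sends $(e_0,e_1)$, where $e_c=i$ and $e_{1-c}=j$. It outputs $(c,b)$. The sender outputs $a=d_{e_0}$ and $\Delta=d_{e_0}\oplus d_{e_1}$.
   - Otherwise, it announces failure and outputs $(0,0)$. The sender outputs $a=0$ and a fresh uniform $\Delta$.

### 7.2 Analysis

**Correctness.** Couple Step 3 with the honest run that uses the same coins. The two agree until the receiver stops.

Let $G$ be the event that $s_{i,0}\ne s_{i,1}$ for all $i$, and that the honest verifier never queries $(i,s_{i,1-d_i})$. The unused pointers are independent of the honest run, so $\Pr[\neg G]\le(Q+\ell)2^{-\lambda}$. On $G$, a found pair has $b=d_i$, and hence $z=a\oplus c\Delta$.

**Claim 16.** *Every polynomial-size circuit $D$ errs with probability at least $2^{-13}\ell^{-5}$ in predicting $c$ from the sender's view.*

*Proof.* Fix $\mathsf{crs}$ and the sender's randomness other than $B$. For distinct $i,j\in\{2,\ldots,Q\}$, consider the following experiment. Sample $B$ conditioned on containing $i$ and $j$. Give $D$ the sender's view whose last message $(e_0,e_1)$ lists $i,j$ in random order. Let $p(i,j)$ be the probability that $D$ outputs a bit $c'$ with $e_{c'}=i$.

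We have $p(i,j)+p(j,i)=1$. Define
$$\mathrm{loss}(i)=\sum_{j\ne i}p(j,i),\qquad \sigma=\lfloor Q/(2\ell)\rfloor-1 .$$
By sampling, we can efficiently estimate every loss to within $1$, except with negligible probability. Let $W_0$ contain the $\sigma$ positions with the smallest estimates.

For $f\in\{2,\ldots,Q\}\setminus W_0$, the losses in $W_0\cup\{f\}$ sum to at least $\binom{\sigma+1}2$. One of them is thus at least $\sigma/2$. Since $f$ has the largest estimate in this set, accurate estimates give
$$\mathrm{loss}(f)\ge\frac\sigma2-2\ge\frac Q{4\ell}-3. \tag{2}$$

Let
$$W=[Q]\cap\bigcup_{f\in W_0\cup\{1\}}[f,f+\ell-1],$$
so that $|W|\le Q/2$. Take $\omega$ to contain the sender's randomness other than $B$, together with the estimation coins. By Claim 14, with probability $1-\mathrm{negl}(\lambda)$ we have $I\not\subseteq W$, the estimates are accurate, and $G$ holds. Fix such an outcome. Only $B$, $j$, and the random order remain to be sampled.

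Take a position in $I\setminus W$, and let $f$ be the left end of the maximal interval of $I$ that contains it. Since $|I|\le\ell$, we have $f\notin W_0\cup\{1\}$. Also, $f-1\notin I$.

Put $J=I\cup(I+1)$, which has size at most $2\ell$. If $B\cap J=\{f\}$, the receiver finds $f$. Indeed, it cannot find another position, and stopping without finding anything would require a hit at $f-1$.

For each $j\in\{2,\ldots,Q\}\setminus J$, the receiver chooses $j$ with probability $1/Q$, and $B$ contains $f$ and $j$ with probability $\beta^2$. Conditioned on this, $B\cap J\ne\{f\}$ has probability at most $2\ell\beta$. By (2), the probability that the run succeeds and $D$ errs is at least
$$\frac{\beta^2}Q\sum_{j\in\{2,\ldots,Q\}\setminus J}\bigl(p(j,f)-2\ell\beta\bigr)\ \ge\ \frac{\beta^2}Q\Bigl(\frac Q{4\ell}-3-2\ell-\frac Q{8\ell}\Bigr)\ \ge\ \frac{\beta^2}{16\ell}=2^{-12}\ell^{-5}.$$
The last inequality uses $Q\ge80\ell^2$. Averaging over the fixed outcome proves the claim. ∎

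Below, $\mathrm H$ denotes Shannon entropy.

**Claim 17.** *There is a bit $\Delta'$, equal to $\Delta$ on $G$, such that $\mathrm H(\Delta'\mid\text{receiver's view})\ge1-L/Q$.*

*Proof.* Let $\Delta'=b\oplus d_j$ on success, and $\Delta'=\Delta$ on failure.

Let $V$ be the receiver's view at the end of Step 3. Given the receiver's coins and all of the sender's message except $\pi$, the bits $(d_j)_{j\in B}$ are uniform. Since $\pi$ has $L$ bits, subadditivity of entropy gives
$$\mathbb E_{v}\Bigl[\sum_{j\in B}\bigl(1-\mathrm H(d_j\mid V=v)\bigr)\Bigr]\le L .$$
The receiver's remaining coins, including $j$, are independent of $(V,d)$. Success and $b$ are determined by $(V,j)$. The entropy deficit of $\Delta'$ is $1-\mathrm H(d_j\mid V=v)$ on success, and zero on failure. Averaging over $j\in[Q]$ proves the claim. ∎

**Amplifying the receiver's privacy.** Run $t=\lambda\ell^5$ independent copies of the weak protocol. The sender reveals $\Delta_1\oplus\Delta_i$ for $i=2,\ldots,t$. The parties set
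$$a=\bigoplus_ia_i,\qquad\Delta=\Delta_1,\qquad c=\bigoplus_ic_i,\qquad z=\bigoplus_i\bigl(z_i\oplus c_i(\Delta_1\oplus\Delta_i)\bigr).$$
Again $z=a\oplus c\Delta$. By Claim 16 and Lemma 5, the bit $c$ is computationally indistinguishable from uniform given the sender's view.

To analyze the receiver's view, replace each $\Delta_i$ by $\Delta_i'$. This changes the distribution negligibly. By Claim 17, these $t$ bits have conditional entropy at least $t-tL/Q$. After the $t-1$ differences are revealed, $\Delta$ has conditional entropy at least $1-tL/Q\ge4/5$. Pinsker's inequality and Jensen's inequality give
$$\mathbb E\,\Bigl|\mathbb E\bigl[(-1)^\Delta\mid\text{receiver's view}\bigr]\Bigr|\le\sqrt{(2\ln2)/5}<0.6. \tag{3}$$

**Amplifying the sender's privacy.** Run $\lambda$ independent copies of the amplified protocol, with outputs $(a^p,\Delta^p)$ and $(c^p,z^p)$. The receiver sends $f^p=c^*\oplus c^p$ for each $p$. The sender computes
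$$a^*=\bigoplus_p(a^p\oplus f^p\Delta^p),\qquad\Delta^*=\bigoplus_p\Delta^p,$$
and sends $m_0\oplus a^*$ and $m_1\oplus a^*\oplus\Delta^*$.

The receiver knows $z^*=\bigoplus_pz^p=a^*\oplus c^*\Delta^*$, so it recovers $m_{c^*}$. The other message is masked by $z^*\oplus\Delta^*$. Conditional biases multiply across independent copies. By (3), $\Delta^*$ is within $0.6^\lambda+\mathrm{negl}(\lambda)$ of uniform given the rest of the receiver's view. This proves privacy for the sender.

Each $c^p$ is pseudorandom given the sender's view of its copy. A hybrid argument therefore shows that the bits $f^p$ hide $c^*$.

All copies run in parallel. The bits $f^p$ join the third message. The differences and the masked inputs form the fourth. This proves Theorem 15. ∎
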